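\documentclass[a4paper,10pt]{amsart}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\title{On stable tensor decompositions of nearly generic length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Seg}{\mathcal{S}}
\newcommand{\tA}{\mathfrak{A}}
\newcommand{\tB}{\mathfrak{B}}
\newcommand{\tE}{\mathfrak{E}}
\newcommand{\tH}{\mathfrak{H}}
\newcommand{\tQ}{\mathfrak{Q}}
\newcommand{\tZ}{\mathfrak{Z}}
\newcommand{\tp}{\mathfrak{p}}
\newcommand{\tq}{\mathfrak{q}}
\newcommand{\ts}{\mathfrak{s}}
\newcommand{\tf}{\mathfrak{f}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\ks}{\kappa_\star}
\newcommand{\distw}{\mathrm{dist}_{\mathrm{w}}}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
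\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\begin{abstract}
Almost every real $m\times m\times m$ tensor has rank at least $m^2/3$. Short decompositions into rank-$1$ tensors can have large summands that nearly cancel, and they can be very sensitive to noise. We show that both defects are avoidable, for every input, if the parameter count may be exceeded by a factor $1+\epsilon$. For fixed $\epsilon>0$ and large $m$, every nonzero tensor $\tA$ is a sum of $r\le(1+\epsilon)m^2/3$ tensors of rank at most $1$ and norm $O(\|\tA\|/\sqrt r)$, and the condition number of this decomposition, in the sense of underdetermined problems, is $O(1)$. Moreover, every other tensor $\tB$ has a decomposition of length $r$ whose summands differ from those of $\tA$ by $O(\|\tA-\tB\|/\sqrt r)$. The constants depend only on $\epsilon$. A randomized algorithm in real arithmetic attains the bounds on length, norms and condition number in expected polynomial time, with any prescribed residual. The results hold in all formats $n_1\ge\cdots\ge n_d\ge2$ of order $d\ge3$ for which $dn_3$ is large in terms of $\epsilon$, with constants polynomial in $d$ and $1/\epsilon$. The main tool concerns the weighted distance of Breiding and Vannieuwenhoven: a well-conditioned decomposition can be moved very far in this distance, and a small fraction of additional summands makes it well-conditioned again.
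\end{abstract}
\maketitle

{\small {\bf Keywords} tensor rank decomposition; CPD; condition number; generic rank; diverging components; barrier method}

{\small {\bf Subject class} Primary 15A69, 65F35; Secondary 49Q12, 60B20, 65H10}

\section{Introduction}

A tensor in $\R^{n_1\times\cdots\times n_d}$ has \emph{rank $1$} if it is a nonzero product $\vect a^1\otimes\cdots\otimes\vect a^d$ of vectors. By a \emph{decomposition of length $r$} of a tensor $\tA$ we mean an expression
\begin{equation}\label{eq:dec}
\tA=\tA_1+\cdots+\tA_r
\end{equation}
in which each $\tA_i$ is zero or has rank $1$. The least possible length is the \emph{rank} of $\tA$, and a decomposition of that length is a \emph{canonical polyadic decomposition} (CPD). We always assume $d\ge3$ and $n_1\ge\cdots\ge n_d\ge2$, and we put
\[
\Pi:=n_1\cdots n_d,\qquad n:=1+\sum_{j=1}^d(n_j-1),\qquad g:=\frac{\Pi}{n}.
\]
The rank-$1$ tensors form the \emph{Segre manifold} $\Seg$, which has dimension $n$. Hence almost every tensor has rank at least $g$. In the format $m\times m\times m$ with $m\ge4$, the generic complex rank is $\lceil g\rceil\approx m^2/3$ \cite{Lickteig}.

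To be useful in finite precision, a decomposition has to pass two tests. The first is the absence of cancellation: $\sum_i\|\tA_i\|^2$ should be comparable to $\|\tA\|^2$, where $\|\cdot\|$ is the Euclidean norm. The second is good conditioning: a small change of $\tA$ should require only a small change of the summands.

The second test is measured as follows. Let $\Phi$ be the map that adds the entries of a tuple $\tp=(\tA_1,\ldots,\tA_r)$. Let $P_{\tA_i}$ be the orthogonal projection onto the tangent space $\mathrm T_{\tA_i}\Seg$, with the convention $P_0:=0$. We define
\begin{equation}\label{eq:kappa}
\Gamma(\tp):=\sum_{i=1}^rP_{\tA_i},\qquad \ks(\tp):=\lambda_{\min}(\Gamma(\tp))^{-1/2}\in(0,\infty].
\end{equation}
For $\tp\in\Seg^{\times r}$ we have $\Gamma(\tp)=(\mathrm d_\tp\Phi)(\mathrm d_\tp\Phi)^T$. So $\ks(\tp)$ is finite exactly when $\mathrm d_\tp\Phi$ is onto, and then it is the norm of the pseudoinverse of $\mathrm d_\tp\Phi$. This is the \emph{latent condition number} of Dewaele and Vannieuwenhoven \cite[Corollary 3.5]{DV}. To first order, it bounds the distance from $\tp$ to the nearest decomposition of an arbitrarily perturbed tensor, relative to the size of the perturbation. When $r=g$, it agrees with the geometric condition number $\kappa$ of \cite{BVjoin,BV}. For $r>g$, decompositions are not locally unique and $\kappa$ is always infinite, so that $\ks$ is the appropriate replacement.

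This article shows that both tests can be passed by \emph{every} tensor, with a length barely above $g$ and with constants that do not grow with the dimensions. For cubical tensors of order three, the result reads as follows.

\begin{cor}\label{cor:cube}
For every $0<\epsilon\le1$ there is a constant $C$ such that, for all $m\ge C$, every nonzero $\tA\in\R^{m\times m\times m}$ has a decomposition \eqref{eq:dec} with
\[
r\le(1+\epsilon)\frac{m^3}{3m-2},\qquad \sum_{i=1}^r\|\tA_i\|^2\le C\|\tA\|^2,\qquad \ks(\tA_1,\ldots,\tA_r)\le C.
\]
\end{cor}

For almost every tensor, this length is within a factor $1+\epsilon$ of the rank.

Much of what is known about decompositions of exactly minimal length points the other way. Computing the rank is NP-hard \cite{Hastad}. The summands of a CPD can diverge while their sum stays bounded \cite{dSL}. Breiding and Vannieuwenhoven \cite{BV} began the average-case analysis of $\kappa$, and proved that its mean is infinite for Gaussian factors in the format $n_1\times n_2\times2$ when $r\ge2$. They also gave evidence that the problem becomes better conditioned as the third dimension grows. Together with Beltr\'an, they later showed that algorithms based on a reduction to two slices are unstable \cite{BBVpencil}. The same three authors proved that the mean of $\kappa$ over random \emph{inputs} of rank $r$ is infinite for $r=2$ and, under identifiability hypotheses, for larger $r$ \cite{BBV}.

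Another line of research bounds the length alone. Splitting an $m\times m\times m$ tensor into its fibers gives $m^2$ summands without any cancellation. Arguments with matrix pencils give $\binom{m+1}2$ summands \cite{AS,AL,SMS}. Blekherman and Teitler \cite{BT} proved in great generality that the maximal rank is at most twice the generic rank. Recently, Buczy\'nski and Micha\l ek \cite{BM} determined the asymptotics of the maximal rank of three-way tensors. We therefore claim no novelty for the bound on $r$ taken by itself. Our contribution is that this length is compatible with dimension-free stability. We know of no earlier dimension-free bound on cancellation and conditioning that holds for all $m\times m\times m$ tensors, even at length $m^2/2$.

\subsection*{Statement of the technical contributions}
Corollary~\ref{cor:cube} is a special case of the next theorem, which also controls perturbations of arbitrary size. An \emph{operation} is an exact arithmetic operation, comparison or square root of real numbers, or the drawing of a standard normal variable.

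\begin{thm}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $0<\epsilon\le1$, assume $dn_3\ge c\,\epsilon^{-28}$, and put $r:=\lfloor(1+\epsilon)g\rfloor$ and $C:=c\,d^{10}\epsilon^{-16}$. Then every nonzero $\tA\in\R^{n_1\times\cdots\times n_d}$ has a decomposition $(\tA_1,\ldots,\tA_r)$ such that
\begin{enumerate}
\item $\|\tA_i\|\le C\|\tA\|/\sqrt r$ for all $i$;
\item $\ks(\tA_1,\ldots,\tA_r)\le C$;
\item every $\tB\in\R^{n_1\times\cdots\times n_d}$ has a decomposition $(\tB_1,\ldots,\tB_r)$ with
\[
\|\tA_i-\tB_i\|\le \frac{C}{\sqrt r}\,\|\tA-\tB\|\quad\text{for all } i.
\]
\end{enumerate}
Given $\tA$ and $0<\eta\le\frac14$, a randomized algorithm finds $r$ tensors of rank at most $1$ that satisfy (1) and (2) and whose sum is within $\eta\|\tA\|$ of $\tA$. Its expected number of operations is $\Pi^{O(1)}\log\log(1/\eta)$.
\end{thm}

The plan of the proof is to construct a well-conditioned decomposition of the zero tensor and to treat $\tA$ as a perturbation of zero. The usual Newton--Kantorovich estimates only admit perturbations of about the size of \emph{one} summand. This would produce $r$ summands that are each as large as $\tA$. For (1) we need perturbations that are larger by a factor of order $\sqrt r$. Then a typical summand moves by a fixed fraction of its size, and nothing prevents the tuple from becoming ill-conditioned along the way.

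We overcome this with the weighted distance $\distw$ of \cite{BV}, recalled in Section~\ref{sec:prelim}. By \cite[Theorem 1.3]{BV}, a tuple must travel a weighted distance of at least $1/\kappa$ to become ill-posed. The following theorem shows that, if a few summands may be appended, the corresponding radius for $\ks$ is larger by a factor of order $\sqrt\Pi$. It involves the aspect ratio
\[
\beta:=n/n_2\ge1,
\]
which is at most $d$ when $n_1=n_2$. A \emph{rank-$1$ tuple} is a tuple with entries in $\Seg$.

\begin{thm}\label{thm:restore}
Let $0<\gamma\le1\le K$ and $K':=128\beta K/\gamma$. Let $\tp,\tq$ be rank-$1$ tuples of the same length with
\[
\ks(\tp)\le K\qquad\text{and}\qquad\distw(\tp,\tq)\le\frac{\sqrt\Pi}{K'}.
\]
Then one can append at most $\gamma g$ rank-$1$ tensors to $\tq$ so that the resulting tuple has $\ks\le K'$.
\end{thm}

From it we derive an inverse function theorem for $\Phi$ with the required radius.

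\begin{thm}\label{thm:perturb}
Let $0<\epsilon\le1\le K$, let $\tp=(\tA_1,\ldots,\tA_r)$ be a rank-$1$ tuple with $\ks(\tp)\le K$, and let $\tE$ be a nonzero tensor. Put
\[
L:=16K^2\Bigl(\frac{1280\,d\beta}{\epsilon}\Bigr)^3,\qquad\lambda:=\frac{L\|\tE\|}{\sqrt g},
\]
and assume that $\|\tA_i\|\ge\lambda$ for all $i$. Then $\Phi(\tp)+\tE$ is the sum of a rank-$1$ tuple $(\tB_1,\ldots,\tB_{r'})$ with $r\le r'\le r+\epsilon g$ and the following properties, where $\tA_i:=0$ for $i>r$.
\begin{enumerate}
\item $\|\tA_i-\tB_i\|\le2\lambda$ for all $i\le r'$, and $\sum_{i\le r}\|\tA_i-\tB_i\|^2\le16K^2\|\tE\|^2$.
\item The $\tB_i$ of norm at least $\lambda/2$ form a tuple with $\ks\le1280\beta K/\epsilon$.
\end{enumerate}
For each $k\ge1$, a tuple with these properties whose sum is within $2^{1-2^k}\|\tE\|$ of $\Phi(\tp)+\tE$ can be computed deterministically with $k(r\Pi)^{O(1)}$ operations.
\end{thm}

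The last ingredient is the starting point.

\begin{thm}\label{thm:zero}
There is an absolute constant $c_0$ with the following property. Let $0<\epsilon\le1$, and assume $\beta\le5d/\epsilon$ and $dn_3\ge c_0\epsilon^{-28}$. Then there is a rank-$1$ tuple $\tp$ of length at most $(1+\epsilon)g$, whose entries have norms in $[1,4/\sqrt\epsilon\,]$, such that
\[
\Phi(\tp)=0\qquad\text{and}\qquad\ks(\tp)\le2^{11}\beta\epsilon^{-3/2}.
\]
It can be found with an expected number of $\Pi^{O(1)}$ operations.
\end{thm}

Several known ideas enter the proofs. Deducing a bound for all tensors from a neighborhood of zero is the argument of \cite{BT}. Covering the tensor space by group translates of one subspace is analyzed algebraically in \cite{BC}; our quantitative version uses the resolvent method of Marchenko and Pastur \cite{MP}. Theorem~\ref{thm:restore} adapts the barrier method of Batson, Spielman and Srivastava \cite{BSS} to updates by whole tangent spaces. Theorem~\ref{thm:perturb} combines Maurey's empirical method \cite{Pisier} with an iteration in the style of Moser \cite{Moser}, in which quadratic convergence outruns deteriorating constants. Property (1) of Theorem~\ref{thm:main} may be viewed as a nonlinear analogue of Kashin's representations in frames \cite{LV}.

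\begin{rem}
The orders of magnitude in Theorem~\ref{thm:main}(1) and (2) are optimal for fixed $d$ and $\epsilon$. Let $r\le2g$. Since $\tr\Gamma(\tp)\le rn\le2\Pi$, we always have $\ks\ge1/\sqrt2$. Next, let $\|\tA\|_\sigma$ be the largest inner product of $\tA$ with a unit rank-$1$ tensor. For a standard Gaussian tensor, $\E\|\tA\|\ge\sqrt{\Pi/2}$, and the Sudakov--Fernique inequality gives $\E\|\tA\|_\sigma\le\sum_j\sqrt{n_j}\le\sqrt{2dn}$. So some $\tA\ne0$ has $\|\tA\|_\sigma\le2\sqrt{d/g}\,\|\tA\|$. From $\|\tA\|^2\le\|\tA\|_\sigma\sum_i\|\tA_i\|$ we get $\max_i\|\tA_i\|\ge\|\tA\|/\sqrt{8dr}$ in each of its decompositions of length $r$.

Some hypothesis on $dn_3$ is also necessary. In the format $m\times m\times2$ we have $g=m$, while the maximal rank is $\lfloor3m/2\rfloor$ \cite{JaJa}. This is the format that was singled out as exceptional in \cite{BV}.
\end{rem}

\subsection*{Structure of the article}
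Section~\ref{sec:prelim} fixes the notation and recalls the weighted distance. In Section~\ref{sec:main} we deduce Theorem~\ref{thm:main} from Theorems~\ref{thm:perturb} and~\ref{thm:zero}. Sections~\ref{sec:restore}, \ref{sec:perturb} and~\ref{sec:zero} contain the proofs of Theorems~\ref{thm:restore}, \ref{thm:perturb} and~\ref{thm:zero}, in that order. Section~\ref{sec:concl} discusses limitations. The barrier argument is given in the appendix.

\section{Preliminaries and notation}\label{sec:prelim}

We identify the tensor space with $\R^\Pi$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\succeq$ is the semidefinite order. For tuples $\tp=(\tA_i)$ and $\tq=(\tB_i)$ of the same length we write $\|\tp-\tq\|^2:=\sum_i\|\tA_i-\tB_i\|^2$. By \eqref{eq:kappa}, appending entries to a tuple never increases $\ks$. From now on, the constants in $O(\cdot)$ are absolute. In algorithms, rank-$1$ tensors are stored by their factors.

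Let $\tA$ be a nonzero multiple of $\vect a^1\otimes\cdots\otimes\vect a^d$, with unit vectors $\vect a^j$. The elements of $\mathrm T_\tA\Seg$ are the tensors
\begin{equation}\label{eq:tangent}
\tH=\sum_{j=1}^d\vect a^1\otimes\cdots\otimes\vect a^{j-1}\otimes\vect v^j\otimes\vect a^{j+1}\otimes\cdots\otimes\vect a^d,\qquad\text{where }\vect v^j\perp\vect a^j\text{ for }j\ge2.
\end{equation}
The $d$ terms are mutually orthogonal, so $\|\tH\|^2=\sum_j\|\vect v^j\|^2$. The tangent space is unchanged when $\tA$ is rescaled.

For $M\succ0$ with inverse $R$ and any matrix $U$ with as many rows as $M$, the Woodbury identity states that
\begin{equation}\label{eq:woodbury}
(M+UU^T)^{-1}=R-RU(I+U^TRU)^{-1}U^TR.
\end{equation}

For $\tA,\tB\in\Seg$, let $\phi_j\in[0,\frac\pi2]$ be the angle between the lines spanned by their $j$th factors. The \emph{weighted distance} \cite[Definition 2.1]{BV} is given by
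\[
d_{\mathrm w}(\tA,\tB)^2:=\sum_{j=1}^d(n-n_j)\phi_j^2,\qquad\distw(\tp,\tq)^2:=\sum_id_{\mathrm w}(\tA_i,\tB_i)^2.
\]
According to \cite[Proposition 4.3]{BV}, the map $[\tA]\mapsto\mathrm T_\tA\Seg$ is an isometric immersion of the projective Segre manifold, with the weighted metric, into the Grassmannian with its standard metric. In particular, the principal angles $\vartheta_1,\ldots,\vartheta_n$ between $\mathrm T_\tA\Seg$ and $\mathrm T_\tB\Seg$ satisfy
\begin{equation}\label{eq:isometry}
\vartheta_1^2+\cdots+\vartheta_n^2\le d_{\mathrm w}(\tA,\tB)^2.
\end{equation}
In \cite{BV} this serves to bound the largest angle. We will use the whole sum.

\begin{lemma}\label{lem:dist}
Let $\tp=(\tA_i)$ and $\tq=(\tB_i)$ be rank-$1$ tuples of the same length.
\begin{enumerate}
\item $\sum_i\|P_{\tA_i}-P_{\tB_i}\|_F^2\le2\,\distw(\tp,\tq)^2$.
\item If $\|\tA_i\|\ge\frac12$ for all $i$, then $\distw(\tp,\tq)\le\pi\sqrt{dn}\,\|\tp-\tq\|$.
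\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat one pair $\tA,\tB$. Part (1) follows from \eqref{eq:isometry}, because $\|P_\tA-P_\tB\|_F^2=2\sum_\ell\sin^2\vartheta_\ell$. For (2), let $\phi$ be the angle between the lines spanned by $\tA$ and $\tB$. From $\cos\phi=\prod_j\cos\phi_j$ we obtain
\[
\phi_j\le\phi\le\frac\pi2\sin\phi\le\frac\pi2\,\frac{\|\tA-\tB\|}{\|\tA\|}\le\pi\|\tA-\tB\|.\qedhere
\]
\end{proof}

\section{Stable decompositions of arbitrary tensors}\label{sec:main}

Here we assume Theorems~\ref{thm:perturb} and~\ref{thm:zero}. Tuples of length less than $r$ are padded with zeros.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $r\le2g$, it is enough to prove (1) and (3) with $\sqrt g$ in place of $\sqrt r$. In (3) we may assume $\tB\ne\tA$.

\emph{Case 1: $n\le(1+\epsilon/4)n_1$.} Choose orthonormal bases of $\R^{n_2},\ldots,\R^{n_d}$, and let $\tZ_w$ run over the products of basis vectors. Then $\tA=\sum_w\vect a_w\otimes\tZ_w$ with $\sum_w\|\vect a_w\|^2=\|\tA\|^2$. The number of these fibers is $\Pi/n_1\le(1+\epsilon/4)g$. If the bases are Haar distributed, then almost surely all $\vect a_w$ are nonzero. The tangent space at $\vect a_w\otimes\tZ_w$ contains $\R^{n_1}\otimes\tZ_w$, so $\Gamma\succeq I$.

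Put $\lambda:=2\|\tA\|/\sqrt{\epsilon g}$, and split the $w$th fiber into $\lceil\|\vect a_w\|/\lambda\rceil\le1+\|\vect a_w\|^2/\lambda^2$ equal pieces. This adds at most $\epsilon g/4$ summands and gives (1) and (2). For (3), split the fibers of $\tB-\tA$ in the same way into pieces of norm at most $2\|\tB-\tA\|/\sqrt{\epsilon g}$. Add the first piece of each fiber to the first piece of the corresponding fiber of $\tA$; the result has rank at most $1$. The other pieces, of which there are at most $\epsilon g/4$, take the place of zero summands.

\emph{Case 2: $n>(1+\epsilon/4)n_1$.} Then $dn_2\ge n-n_1\ge\epsilon n/5$, so $\beta\le5d/\epsilon$. We apply Theorems~\ref{thm:perturb} and~\ref{thm:zero} with $\epsilon':=\epsilon/3$. Put
\[
K_0:=2^{11}\beta(\epsilon')^{-3/2},\qquad K_1:=\frac{1280\beta K_0}{\epsilon'},\qquad L_j:=16K_j^2\Bigl(\frac{1280\,d\beta}{\epsilon'}\Bigr)^3\quad(j=0,1).
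\]
Then $K_1=O(d^2\epsilon^{-9/2})$ and $L_0\le L_1=O(d^{10}\epsilon^{-15})$.

Let $\tp$ be the tuple from Theorem~\ref{thm:zero}, and let $\lambda:=L_0\|\tA\|/\sqrt g$. Theorem~\ref{thm:perturb} applies to the tuple $\lambda\tp$ with $K=K_0$ and $\tE=\tA$. It yields a decomposition $(\tA_i)$ of $\tA$ of length at most $(1+2\epsilon')g$ with
\begin{equation}\label{eq:size}
\|\tA_i\|\le\Bigl(\frac4{\sqrt{\epsilon'}}+2\Bigr)\lambda\le\frac{9L_0}{\sqrt\epsilon}\,\frac{\|\tA\|}{\sqrt g}.
\end{equation}
Its entries of norm at least $\lambda/2$ form a tuple $\tq$ with $\ks(\tq)\le K_1$. This proves (1) and (2). The algorithm is obtained by taking $k=\lceil\log_2\log_2(2/\eta)\rceil$ in the last assertion of Theorem~\ref{thm:perturb}.

For (3), put $\lambda':=L_1\|\tB-\tA\|/\sqrt g$. Suppose first that $\lambda'\le\lambda/2$. Apply Theorem~\ref{thm:perturb} to $\tq$ with $K=K_1$ and $\tE=\tB-\tA$, and keep the other nonzero summands of $\tA$. The resulting decomposition of $\tB$ has length at most $(1+3\epsilon')g$, hence at most $r$, and $\|\tA_i-\tB_i\|\le2\lambda'$ for all $i$.

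Suppose now that $\lambda'>\lambda/2$. Then
\[
\|\tA\|+\|\tB\|\le2\|\tA\|+\|\tA-\tB\|\le\frac{5L_1}{L_0}\|\tA-\tB\|.
\]
Take a decomposition of $\tB$ that satisfies the analogue of \eqref{eq:size}, or the zero tuple if $\tB=0$. The triangle inequality gives $\|\tA_i-\tB_i\|\le45L_1\epsilon^{-1/2}\|\tA-\tB\|/\sqrt g$.
\end{proof}

Corollary~\ref{cor:cube} follows by taking $d=3$ and $n_1=n_2=n_3=m$.

\begin{rem}
Property (1) makes the decomposition robust to unbiased rounding. Suppose that each entry of each factor vector is perturbed independently, with mean zero and relative standard deviation at most $u$. The perturbed summands $\widetilde\tA_i$ are independent, with $\E\widetilde\tA_i=\tA_i$ and $\E\|\widetilde\tA_i\|^2\le(1+u^2)^d\|\tA_i\|^2$. Therefore
\[
\E\Bigl\|\tA-\sum_i\widetilde\tA_i\Bigr\|^2\le\bigl((1+u^2)^d-1\bigr)C^2\|\tA\|^2,
\]
a bound in which the $n_j$ do not appear.
\end{rem}

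\section{The condition number and the weighted distance}\label{sec:restore}

The proof of Theorem~\ref{thm:restore} has two parts. First, the weighted distance limits \emph{how many} eigenvalues of $\Gamma$ can become small. Second, a small proportion of small eigenvalues can be removed with few tangent spaces.

\begin{lemma}\label{lem:count}
Let $\tp,\tq$ be rank-$1$ tuples of the same length, with $\Gamma(\tp)\succeq\sigma^2I$ and $\sigma>0$. Then $\Gamma(\tq)$ has at most $8\sigma^{-2}\distw(\tp,\tq)^2$ eigenvalues below $\sigma^2/4$.
\end{lemma}
\begin{proof}
Write $\tp=(\tA_i)$ and $\tq=(\tB_i)$, and let $T:=[P_{\tA_1}\ \cdots\ P_{\tA_r}]$ and $T':=[P_{\tB_1}\ \cdots\ P_{\tB_r}]$. Then $TT^T=\Gamma(\tp)$ and $T'T'^T=\Gamma(\tq)$. A unit eigenvector $\vect v$ of $\Gamma(\tq)$ with eigenvalue below $\sigma^2/4$ satisfies $\|(T-T')^T\vect v\|\ge\sigma/2$. If there are $\nu$ orthonormal vectors of this kind, then $\nu\sigma^2/4\le\|T-T'\|_F^2$. Now use Lemma~\ref{lem:dist}(1).
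\end{proof}

The second part is the next proposition. It makes no assumption on the eigenvectors of $S$, and it loses no logarithm of the dimension. It is proved in Appendix~\ref{sec:appendix}.

\begin{prop}\label{prop:repair}
Let $0<\gamma\le1\le\mu$ with $\gamma g\ge2$, and put $\theta:=\gamma^2/(2^{10}\beta^2\mu)$. Let $S\succeq0$ be a $\Pi\times\Pi$ matrix with
\[
\tr(S+\theta I)^{-1}\le\mu\Pi.
\]
Then there is a rank-$1$ tuple $\ts$ of length at most $\gamma g$ with $S+\Gamma(\ts)\succeq\theta I$. It can be computed deterministically with $\Pi^{O(1)}$ operations.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:restore}]
Let $\nu$ be the number of eigenvalues of $\Gamma(\tq)$ below $1/(4K^2)$. Lemma~\ref{lem:count} gives $\nu\le8\Pi(K/K')^2$.

Assume first that $\gamma g<2$. From $\Pi\ge n_2^2$ we get $\sqrt\Pi\le\Pi/n_2=\beta g<2\beta/\gamma$. Hence $\nu\le8/64^2$, that is, $\nu=0$. So $\ks(\tq)\le2K\le K'$, and nothing has to be appended.

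Now assume $\gamma g\ge2$. In Proposition~\ref{prop:repair} take $\mu:=8K^2$, so that $\theta=2/K'^2$. Then
\[
\tr(\Gamma(\tq)+\theta I)^{-1}\le4K^2\Pi+\frac\nu\theta\le8K^2\Pi.
\]
The proposition, applied to $S=\Gamma(\tq)$, gives the required tensors.
\end{proof}

We will use the theorem in the following form, which preserves the sum of the tuple.

\begin{cor}\label{cor:restore}
Let $0<\sigma,\gamma\le1$ and $\omega:=\gamma/(128d\beta)$. Let $\tp,\tq$ be rank-$1$ tuples of the same length. Assume that the entries of $\tp$ have norm at least $\frac12$, that $\Gamma(\tp)\succeq\sigma^2I$, and that $\|\tp-\tq\|\le\frac12\omega\sigma\sqrt g$. Then there is a tuple $\ts$ of at most $2\gamma g$ unit rank-$1$ tensors with
\[
\Phi(\ts)=0\qquad\text{and}\qquad\Gamma(\tq)+\Gamma(\ts)\succeq(d\omega\sigma)^2I.
\]
\end{cor}
\begin{proof}
For $K=1/\sigma$ we have $1/K'=d\omega\sigma$. Lemma~\ref{lem:dist}(2) gives $\distw(\tp,\tq)\le\frac\pi2\sqrt d\,\omega\sigma\sqrt\Pi\le\sqrt\Pi/K'$, because $d\ge3$. Normalize the tensors from Theorem~\ref{thm:restore}, and include each of them with both signs.
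\end{proof}

\section{Large perturbations}\label{sec:perturb}

We prove Theorem~\ref{thm:perturb} by a modified Newton iteration. If a typical summand moves by $u$, then the second-order remainder may have norm of order $u^2g$, while we can only afford $u^2\sqrt g$. However, the remainder is a sum of rank-$1$ tensors whose norms add up to the same order $u^2g$. Most of it can therefore be cancelled by a few new summands.

\subsection{One step of the iteration}
The first lemma is Maurey's argument \cite{Pisier} in its greedy form.

\begin{lemma}\label{lem:maurey}
Let $\tQ=\sum_\ell\tQ_\ell$ be a finite sum of rank-$1$ tensors with $\sum_\ell\|\tQ_\ell\|\le\Lambda$, and let $x>0$. There are at most $x$ rank-$1$ tensors, each of norm at most $2\Lambda/x$, whose sum is within $\Lambda\sqrt{2/x}$ of $\tQ$.
\end{lemma}
\begin{proof}
If $x<1$ or $\tQ=0$, the empty sum will do. Otherwise we may assume $\Lambda=\sum_\ell\|\tQ_\ell\|$, and we put $s:=\lfloor x\rfloor\ge x/2$. Let $\tZ$ be the random tensor that equals $\frac\Lambda s\tQ_\ell/\|\tQ_\ell\|$ with probability $\|\tQ_\ell\|/\Lambda$. Its mean is $\tQ/s$, so every tensor $\mathfrak D$ satisfies
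\[
\E\|\mathfrak D+\tZ-\tQ/s\|^2\le\|\mathfrak D\|^2+\Lambda^2/s^2.
\]
Choosing the best value of $\tZ$ at each of $s$ steps, we find $\tZ_1,\ldots,\tZ_s$ with $\|\sum_t\tZ_t-\tQ\|^2\le\Lambda^2/s$.
\end{proof}

\begin{lemma}\label{lem:retract}
Let $\tA\in\Seg$ with $\|\tA\|\ge\frac12$, and let $\tH\in\mathrm T_\tA\Seg$ with $\|\tH\|\le\frac1{2d}$. There is a $\tB\in\Seg$ with $\|\tB-\tA\|\le2\|\tH\|$ such that $\tB-\tA-\tH$ is a sum of at most $2^d$ rank-$1$ tensors whose norms add up to at most $2d\|\tH\|^2$.
\end{lemma}
\begin{proof}
Write $\tA=\varrho\,\vect a^1\otimes\cdots\otimes\vect a^d$ with $\varrho=\|\tA\|$, write $\tH$ as in \eqref{eq:tangent}, and set $\tB:=\varrho\bigotimes_j(\vect a^j+\vect v^j/\varrho)$. Let $t_j:=\|\vect v^j\|/\varrho$ and $t:=\sum_jt_j\le\sqrt d\,\|\tH\|/\varrho\le1$. In the expansion of $\tB$, the terms with at most one factor $\vect v^j$ add up to $\tA+\tH$. The norms of the other terms add up to
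\[
\varrho\Bigl(\prod_j(1+t_j)-1-t\Bigr)\le\varrho(e^t-1-t)\le\varrho t^2\le2d\|\tH\|^2\le\|\tH\|.
\]
Thus $\|\tB-\tA\|\le2\|\tH\|\le\frac13$, and in particular $\tB\ne0$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $0<\sigma,\gamma\le1$, $\omega:=\gamma/(128d\beta)$ and $0<\delta\le\omega^2\sigma^2$. Let $\tp=(\tA_1,\ldots,\tA_r)$ be a rank-$1$ tuple with $\|\tA_i\|\ge\frac12$ for all $i$ and $\Gamma(\tp)\succeq\sigma^2I$. Let $\|\tE\|\le\delta\sqrt g$. Then there are rank-$1$ tuples $\tq=(\tB_1,\ldots,\tB_r)$, $\ts$ and $\tf$ such that
\begin{enumerate}
\item $\|\tA_i-\tB_i\|\le\gamma$ for all $i$, and $\|\tp-\tq\|\le2\delta\sqrt g/\sigma$;
\item $\ts$ and $\tf$ have length at most $2\gamma g$ each, the entries of $\ts$ have norm $1$, and those of $\tf$ have norm at most $1$;
\item $\Gamma(\tq)+\Gamma(\ts)\succeq(\omega\sigma)^2I$;
\item $\|\Phi(\tp)+\tE-\Phi(\tq)-\Phi(\ts)-\Phi(\tf)\|\le\dfrac{\delta^2}{\omega\sigma^2}\sqrt g$.
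\end{enumerate}
\end{lemma}
\begin{proof}
Put $u:=\delta/\sigma\le\omega^2\sigma$ and $\tH_i:=P_{\tA_i}\Gamma(\tp)^{-1}\tE$. Then
\[
\sum_i\tH_i=\tE,\qquad\sum_i\|\tH_i\|^2=\langle\tE,\Gamma(\tp)^{-1}\tE\rangle\le u^2g.
\]
Let $\tau:=\gamma/(2d)$. We call $i$ \emph{small} if $\|\tH_i\|\le\tau$, and \emph{large} otherwise. For small $i$, let $\tB_i$ be given by Lemma~\ref{lem:retract} applied to $\tA_i$ and $\tH_i$. For large $i$, let $\tB_i:=\tA_i$. This gives (1).

For each large $i$, split each of the $d$ terms of $\tH_i$ in \eqref{eq:tangent} into $\lceil\|\tH_i\|\rceil$ equal pieces, and put the nonzero pieces into $\tf$. They have norm at most $1$. Since $\tau\le\frac12$, we have $\lceil t\rceil\le t^2/\tau^2$ for all $t>\tau$. So the number of pieces is at most
\[
\frac{du^2g}{\tau^2}\le\frac{4d^3\omega^4}{\gamma^2}\,g\le\gamma g.
\]

We now have
\[
\Phi(\tq)+\sum_{i\text{ large}}\tH_i=\Phi(\tp)+\tE+\tQ,\qquad\text{where }\tQ:=\sum_{i\text{ small}}(\tB_i-\tA_i-\tH_i).
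\]
By Lemma~\ref{lem:retract}, we can apply Lemma~\ref{lem:maurey} to $-\tQ$ with $\Lambda=2du^2g$ and $x=\gamma g$. We obtain at most $\gamma g$ tensors of norm at most $4du^2/\gamma\le1$, and we add them to $\tf$. Then
\[
\|\Phi(\tp)+\tE-\Phi(\tq)-\Phi(\tf)\|\le2du^2g\sqrt{\frac2{\gamma g}}\le\frac{u^2}\omega\sqrt g.
\]
Finally, $\|\tp-\tq\|\le2u\sqrt g\le\frac12\omega\sigma\sqrt g$. Corollary~\ref{cor:restore} provides a tuple $\ts$ with $\Phi(\ts)=0$ for which (2), (3) and (4) hold.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:perturb}}
After dividing all tensors by $\lambda$, we may assume $\lambda=1$. Then $\|\tA_i\|\ge1$ and $\|\tE\|=\sqrt g/L$. Starting from $\sigma_0:=1/K$ and $\delta_0:=1/L$, define for $k\ge0$
\[
\gamma_k:=\frac{\epsilon}{10}\,2^{-k},\qquad\omega_k:=\frac{\gamma_k}{128d\beta},\qquad\sigma_{k+1}:=\omega_k\sigma_k,\qquad\delta_{k+1}:=\frac{\delta_k^2}{\omega_k\sigma_k^2}.
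\]
The numbers $t_k:=\delta_k/(\omega_k^3\sigma_k^2)$ satisfy $t_0=\frac1{16}$ and $t_{k+1}=8t_k^2$. Hence $t_k=2^{1-2^k}t_0\le2^{-k}t_0$, and it follows that
\begin{equation}\label{eq:recursion}
\delta_k\le\omega_k^2\sigma_k^2,\qquad\delta_k\le2^{1-2^k}\delta_0,\qquad\sum_{k\ge0}\frac{2\delta_k}{\sigma_k}\le\frac{4\delta_0}{\sigma_0}=\frac{\omega_0^3\sigma_0}4.
\end{equation}

We construct tuples $\tp_k$ of \emph{active} summands and $\tf_k$ of \emph{frozen} summands such that
\[
\Gamma(\tp_k)\succeq\sigma_k^2I\quad\text{and}\quad\|\tE_k\|\le\delta_k\sqrt g,\qquad\text{where }\tE_k:=\Phi(\tp)+\tE-\Phi(\tp_k)-\Phi(\tf_k).
\]
We start with $\tp_0:=\tp$ and the empty tuple $\tf_0$. In step $k$, apply Lemma~\ref{lem:step} to $\tp_k$ and $\tE_k$ with the parameters $\sigma_k,\gamma_k,\delta_k$. Let $\tp_{k+1}$ be the concatenation of $\tq$ and $\ts$, and let $\tf_{k+1}$ be that of $\tf_k$ and $\tf$. Each active summand has norm at least $1$ when it first appears, and afterwards it moves by at most $\sum_k\gamma_k\le\frac15$ in total. Its norm thus stays above $\frac12$. Together with \eqref{eq:recursion}, this shows that the lemma applies at every step.

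Step $k$ appends at most $4\gamma_kg$ summands. In total at most $8\gamma_0g$ summands are appended, so the tuples eventually stop growing. Each active summand converges, and its limit has rank $1$, because the set of tensors of rank at most $1$ is closed. Since $\tE_k\to0$, the limits and the frozen summands add up to $\Phi(\tp)+\tE$.

Let $\tq=(\tB_1,\ldots,\tB_r)$ consist of the limits of the original summands. By Lemma~\ref{lem:step}(1) and \eqref{eq:recursion},
\[
\|\tp-\tq\|\le\frac{4\delta_0}{\sigma_0}\sqrt g=4K\|\tE\|\le\frac12\omega_0\sigma_0\sqrt g.
\]
Although $\sigma_k\to0$, we can therefore apply Corollary~\ref{cor:restore} directly to $\tp$ and $\tq$, with $\sigma_0$ and $\gamma_0$. We append the resulting tuple $\ts$, which has sum zero. The number of new summands is now at most $10\gamma_0g=\epsilon g$, and each has norm at most $\frac65$. The original summands have moved by at most $\frac15$. This proves (1). The entries of $\tq$ and $\ts$ have norm at least $\frac12$, and their concatenation has $\ks\le1/(d\omega_0\sigma_0)=1280\beta K/\epsilon$. This proves (2).

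The last paragraph remains valid if we stop after $k$ steps instead of passing to the limit. The residual then has norm at most $\delta_k\sqrt g\le2^{1-2^k}\|\tE\|$. Each step consists of one linear solve, at most $g$ greedy choices among at most $2^d(r+g)\le\Pi(r+g)$ tensors, and at most one use of Proposition~\ref{prop:repair}. This takes $(r\Pi)^{O(1)}$ operations. \qed

\section{A well-conditioned decomposition of zero}\label{sec:zero}

The pair $(\tA,-\tA)$ has sum zero, but its two summands contribute only one tangent space. To prove Theorem~\ref{thm:zero}, we first construct a short tuple with sum zero that wastes almost nothing. We then show that randomly rotated copies of it satisfy the hypothesis of Proposition~\ref{prop:repair}.

\subsection{A short tuple with sum zero}
A \emph{coordinate subspace} is a span of standard basis tensors. By \eqref{eq:tangent}, the tangent space at a standard basis tensor is a coordinate subspace. It is spanned by the $n$ basis tensors whose multi-index differs from the given one in at most one position.

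\begin{lemma}\label{lem:block}
Let $0<\alpha\le\frac18$ and assume $\max\{n_3,d\}\ge4/\alpha^2$. There are a rank-$1$ tuple $\mathfrak b$ of some length $b$ and a coordinate subspace of some dimension $N$, with orthogonal projection $F$, such that
\[
\Phi(\mathfrak b)=0,\qquad\Gamma(\mathfrak b)\succeq F,\qquad n\le N\le\frac{4n}{\alpha^2},\qquad\frac bN\le\frac{1+\alpha}{1-\alpha}\cdot\frac1n.
\]
The entries of $\mathfrak b$ have norms in $[1,\sqrt{2/\alpha}\,]$.
\end{lemma}
\begin{proof}
Choose $k=2^\ell$ with $1/\alpha\le k<2/\alpha$. In both of the following cases, the subspace is the sum of the tangent spaces at the standard basis tensors in $\mathfrak b$. Their projections are diagonal matrices with entries $0$ and $1$, so $\Gamma(\mathfrak b)\succeq F$ and $N\ge n$.

Assume $n_3\ge4/\alpha^2$, so that $2k\le\alpha n_3\le\alpha n$. In each of the first three factors, label the first $k$ basis vectors by the elements of $\mathbb F_2^\ell$. Let $\vect h_z:=k^{-1/2}\sum_u(-1)^{z\cdot u}\vect e_u$ be the Walsh vectors, and let $\tZ$ be a fixed standard basis tensor of the other $d-3$ factors. Orthogonality of characters gives
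\[
\sum_{u,v\in\mathbb F_2^\ell}\vect e_u\otimes\vect e_v\otimes\vect e_{u+v}\otimes\tZ\;-\;\sum_{z\in\mathbb F_2^\ell}\sqrt k\;\vect h_z\otimes\vect h_z\otimes\vect h_z\otimes\tZ=0.
\]
Let $\mathfrak b$ consist of these $b=k^2+k\le(1+\alpha)k^2$ terms. The tangent spaces at the first $k^2$ terms together contain all $k^3$ tensors $\vect e_u\otimes\vect e_v\otimes\vect e_w\otimes\tZ$ with $u,v,w\in\mathbb F_2^\ell$. Each of these tangent spaces contains $n-3k+2$ further basis tensors. The latter are all distinct, because any two of $u,v,u+v$ determine the third. Hence
\[
N=k^3+k^2(n-3k+2)=k^2(n-2k+2),
\]
which lies between $(1-\alpha)k^2n$ and $k^2n$.

Assume instead $d\ge4/\alpha^2$, so that $\ell\le\alpha d$. Consider the $k$ basis tensors whose first $d-\ell$ indices are $1$ and whose last $\ell$ indices lie in $\{1,2\}$. Their sum has rank $1$ and norm $\sqrt k$. Let $\mathfrak b$ consist of these tensors and the negative of their sum, so that $b=k+1\le(1+\alpha)k$. Changing at most one of the first $d-\ell$ indices gives
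\[
kn\ge N\ge k\Bigl(1+\sum_{j\le d-\ell}(n_j-1)\Bigr)\ge\Bigl(1-\frac\ell d\Bigr)kn\ge(1-\alpha)kn,
\]
since the last $\ell$ factors are the smallest ones.
\end{proof}

\subsection{Random rotations}
A \emph{random rotation} is a matrix $G=O_1\otimes\cdots\otimes O_d$ with independent Haar distributed $O_j\in\mathrm O(n_j)$. Put
\[
\Pi':=\prod_{j=1}^d\frac{n_j+2}3\le\Pi.
\]
If $M$ is a matrix with $m$ columns and $\vect x$ is uniform on the unit sphere of $\R^m$, then
\[
\E\|M\vect x\|^4=\frac{\|M\|_F^4+2\|M^TM\|_F^2}{m(m+2)}\le\frac{3\|M\|_F^4}{m(m+2)}.
\]
Contracting one factor at a time, we deduce that every $\vect v\in\R^\Pi$ and every standard basis tensor $\vect e$ satisfy
\begin{equation}\label{eq:fourth}
\E\langle\vect v,G\vect e\rangle^4\le\frac{\|\vect v\|^4}{\Pi\,\Pi'}.
\end{equation}

\begin{lemma}\label{lem:bulk}
Let $F$ be the orthogonal projection onto a coordinate subspace of dimension $N$. Let $G_1,\ldots,G_q$ be independent random rotations and $W:=\sum_jG_jFG_j^T$. If $0<\alpha\le1$ and $\theta>0$ satisfy
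\[
1+\alpha\le\frac{qN}\Pi\le2\qquad\text{and}\qquad\Pi'\ge\frac{32N^2}{\alpha^2\theta^4},
\]
then $\E\tr(W+\theta I)^{-1}\le4\Pi/\alpha$.
\end{lemma}
\begin{proof}
Write $F=UU^T$, where the $N$ columns of $U$ are standard basis tensors, and put $U_j:=G_jU$. Let $R:=(W+\theta I)^{-1}$. Define $R_1$ in the same way with the first summand of $W$ omitted, and $R_{1j}$ with the first and the $j$th omitted.

The matrix $\E R_1$ commutes with all products of orthogonal matrices $O_1\otimes\cdots\otimes O_d$. These products span the space of $\Pi\times\Pi$ matrices, so $\E R_1=\varrho I$ for some $\varrho>0$. As $R\preceq R_1$, it suffices to show $\varrho\le4/\alpha$.

Put $X:=U_1^TR_1U_1$. Its conditional mean given $G_1$ is $\varrho I$. For $j\ge2$, the matrix $X_j:=U_1^TR_{1j}U_1$ does not depend on $G_j$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM}, applied entrywise and conditionally on $G_1$, therefore gives
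\[
\E\|X-\varrho I\|_F^2\le\sum_{j\ge2}\E\|X_j-X\|_F^2.
\]
Fix $j$ and let $D:=U_1^TR_{1j}U_j$. By \eqref{eq:woodbury},
\[
0\preceq X_j-X=D(I+U_j^TR_{1j}U_j)^{-1}D^T\preceq DD^T.
\]
Hence $\|X_j-X\|_F^2\le\|D\|_F^4\le N^2\sum_{a,b}D_{ab}^4$. Each entry of $D$ has the form $\langle\vect v,G_j\vect e\rangle$, where $\vect v$ is independent of $G_j$ and $\|\vect v\|\le1/\theta$. By \eqref{eq:fourth},
\begin{equation}\label{eq:variance}
\E\|X-\varrho I\|_F^2\le\frac{qN^4}{\theta^4\,\Pi\,\Pi'}\le\frac{2N^3}{\theta^4\Pi'}\le\frac{\alpha^2N}{16}.
\end{equation}

Let $f(t):=t/(1+t)$. By \eqref{eq:woodbury} we have $U_1^TRU_1=f(X)$. Since $f$ is $1$-Lipschitz on $[0,\infty)$, we also have $\tr f(X)\ge Nf(\varrho)-\sqrt N\|X-\varrho I\|_F$. By symmetry and \eqref{eq:variance},
\[
\Pi\ge\E\tr(WR)=q\,\E\tr f(X)\ge qN\Bigl(f(\varrho)-\frac\alpha4\Bigr).
\]
Consequently $\frac1{1+\varrho}=1-f(\varrho)\ge1-\frac1{1+\alpha}-\frac\alpha4\ge\frac\alpha4$.
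\end{proof}

\subsection{Proof of Theorem~\ref{thm:zero}}
Put $\alpha:=\epsilon/8$, $\mu:=8/\alpha$ and $\theta:=\alpha^2/(2^{10}\beta^2\mu)=\alpha^3/(2^{13}\beta^2)$. If $c_0$ is large enough, then $\max\{n_3,d\}\ge4/\alpha^2$, and we take $\mathfrak b$, $b$, $F$ and $N$ from Lemma~\ref{lem:block}. Using $N\le4\beta n_2/\alpha^2$ and $\beta\le5d/\epsilon$, we find
\[
\frac{32N^2}{\alpha^2\theta^4}\le2^{61}\beta^{10}\alpha^{-18}n_2^2=O(d^{10}\epsilon^{-28}n_2^2),\qquad\text{while}\qquad\Pi'\ge\frac{n_2^2n_3}{27}\Bigl(\frac43\Bigr)^{d-3}.
\]
Since $d^{11}=O((4/3)^d)$, the hypothesis $dn_3\ge c_0\epsilon^{-28}$ implies $\Pi'\ge32N^2/(\alpha^2\theta^4)$ for large $c_0$. In particular $g\ge\Pi/N\ge32/\alpha^2$.

Let $q:=\lceil(1+\alpha)\Pi/N\rceil$, so that $1+\alpha\le qN/\Pi\le1+2\alpha$. By Lemma~\ref{lem:bulk} and Markov's inequality, we have $\tr(W+\theta I)^{-1}\le\mu\Pi$ with probability at least $\frac12$. We draw $G_1,\ldots,G_q$, by orthonormalizing Gaussian matrices, until this holds. Proposition~\ref{prop:repair} with $\gamma=\alpha$ then yields a tuple $\ts$ of at most $\alpha g$ rank-$1$ tensors with $W+\Gamma(\ts)\succeq\theta I$. We normalize its entries.

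Let $\tp$ be the concatenation of $G_1\mathfrak b,\ldots,G_q\mathfrak b$, $\ts$ and $-\ts$. Its sum is zero, and its entries have norms in $[1,4/\sqrt\epsilon\,]$. Since $\Gamma(G_j\mathfrak b)=G_j\Gamma(\mathfrak b)G_j^T\succeq G_jFG_j^T$, we have $\ks(\tp)\le\theta^{-1/2}=2^{11}\beta\epsilon^{-3/2}$. The length of $\tp$ is at most
\[
qb+2\alpha g\le\Bigl(\frac{(1+2\alpha)(1+\alpha)}{1-\alpha}+2\alpha\Bigr)g\le(1+7\alpha)g\le(1+\epsilon)g.
\]
The expected number of draws is at most two, and each costs $\Pi^{O(1)}$ operations. \qed

\section{Conclusions}\label{sec:concl}

When $dn_3$ is large in terms of $\epsilon$, allowing $(1+\epsilon)g$ summands removes both cancellation and ill-conditioning from the decomposition problem, for every input tensor. The geometric reason is that the weighted distance of \cite{BV} controls the number of ill-conditioned directions, and that a small proportion of such directions can always be repaired with few summands.

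The results have clear limits. The decompositions are not unique, and for a tensor of low rank they are far from minimal. They say nothing about the recovery of a planted CPD, or about the average of $\kappa$ below the generic rank. The absolute constants are very large, and the algorithm has been analyzed in exact arithmetic only. Finally, Theorem~\ref{thm:main}(3) compares one decomposition of $\tA$ with decompositions of all other tensors, but it does not provide a continuous choice. We do not know whether, at length $(1+\epsilon)g$, the map $\Phi$ has a global right inverse whose Lipschitz constant depends only on $d$ and $\epsilon$.

\appendix
\section{Proof of Proposition~\ref{prop:repair}}\label{sec:appendix}

Let $p:=n_3\cdots n_d$, and let $\vect e_1,\ldots,\vect e_p$ be the standard basis tensors of $\R^{n_3\times\cdots\times n_d}$. A \emph{fiber projection} is the orthogonal projection onto a space
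\[
\R^{n_1}\otimes\vect b\otimes\vect e_w\qquad\text{or}\qquad\vect a\otimes\R^{n_2}\otimes\vect e_w,
\]
where $\vect a$ and $\vect b$ are unit vectors. Both spaces lie in the tangent space at $\vect a\otimes\vect b\otimes\vect e_w$. So it suffices to find at most $\gamma g$ fiber projections $F_i$ with $S+\sum_iF_i\succeq\theta I$.

As in \cite{BSS}, we use the trace of the inverse as a potential. The next lemma says that one can always either lower the potential substantially or advance the barrier.

\begin{lemma}\label{lem:barrier}
Let $M\succ0$ be a $\Pi\times\Pi$ matrix, let $H\ge2$, and put $\tau:=1/(8Hn_2p)$. With $\Pi^{O(1)}$ operations one can find a fiber projection $F$ for which one of the following holds:
\begin{enumerate}
\item[(I)] $\tr(M+F)^{-1}\le\tr M^{-1}-Hn_2/4$;
\item[(II)] $M+F-\tau I\succ0$ and $\tr(M+F-\tau I)^{-1}\le\tr M^{-1}$.
\end{enumerate}
\end{lemma}

We first derive the proposition from it.

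\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Let $s:=\lfloor\gamma g/2\rfloor\ge\gamma g/4$ and $H:=4\mu\Pi/(sn_2)\ge4$. Start with $M:=S+\theta I$ and apply Lemma~\ref{lem:barrier} repeatedly. Replace $M$ by $M+F$ in case (I) and by $M+F-\tau I$ in case (II). Stop after $s$ steps of type (II).

The potential $\tr M^{-1}$ is at most $\mu\Pi$ at the start, stays positive, and never increases. A step of type (I) lowers it by at least $Hn_2/4=\mu\Pi/s$. So there are fewer than $s$ such steps, and at most $2s\le\gamma g$ projections $F_i$ are used. At the end, $S+\sum_iF_i\succ(s\tau-\theta)I$. Finally, $n_1n_2\ge n^2/\beta^2$ gives
\[
s\tau=\frac{s^2n_1n_2}{32\mu\Pi^2}\ge\frac{(s/g)^2}{32\mu\beta^2}\ge\frac{\gamma^2}{512\mu\beta^2}=2\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Let $R:=M^{-1}$. For a matrix $U$ with orthonormal columns, \eqref{eq:woodbury} gives
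\[
\Delta(U):=\tr R-\tr(M+UU^T)^{-1}=\tr\bigl(U^TR^2U\,(I+U^TRU)^{-1}\bigr).
\]
The $p$ slices $\R^{n_1}\otimes\R^{n_2}\otimes\vect e_w$ form an orthogonal decomposition of $\R^\Pi$. Choose $w$ so that the compression $Y$ of $R^2$ to the $w$th slice has trace
\[
y:=\tr Y\ge\frac{\tr R^2}{p}.
\]
Let $Q$ be the compression of $R$ to the same slice. Then $Q^2\preceq Y$, so $\|Q\|_F\le\sqrt y$. We regard $Q$ and $Y$ as block matrices with $n_1\times n_1$ blocks $Q_{ij}$ and $Y_{ij}$, where $1\le i,j\le n_2$. Put $\overline Q:=\frac1{n_2}\sum_iQ_{ii}$.

\emph{Case 1: $\vect a^T\overline Q\vect a>H$ for some unit vector $\vect a$.} Let $U:=\vect a\otimes I\otimes\vect e_w$ and $X:=U^TRU$. Then $\tr X=n_2\,\vect a^T\overline Q\vect a>Hn_2$ and $U^TR^2U\succeq X^2$. Since $t^2/(1+t)\ge t-1$ for $t\ge0$,
\[
\Delta(U)\ge\tr\bigl(X^2(I+X)^{-1}\bigr)\ge\tr X-n_2\ge Hn_2/4.
\]
So (I) holds with $F=UU^T$.

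\emph{Case 2: $\overline Q\preceq HI$.} Let $\xi_1,\ldots,\xi_{n_2}$ be four-wise independent uniform signs. Put
\[
\vect b:=n_2^{-1/2}(\xi_1,\ldots,\xi_{n_2})^T,\qquad U:=I\otimes\vect b\otimes\vect e_w,
\]
and
\[
X:=U^TRU=\frac1{n_2}\sum_{i,j}\xi_i\xi_jQ_{ij},\qquad Z:=U^TR^2U=\frac1{n_2}\sum_{i,j}\xi_i\xi_jY_{ij}.
\]
Then $\E\tr Z=y/n_2$. Evaluating the fourth moments of the signs gives
\[
n_2^2\,\E\tr(ZX)=\sum_{i,j}\tr(Y_{ii}Q_{jj})+\sum_{i,j}\tr(Y_{ij}Q_{ji})+\sum_{i,j}\tr(Y_{ij}Q_{ij})-2\sum_i\tr(Y_{ii}Q_{ii}).
\]
The first sum is at most $n_2Hy$. The second equals $\tr(YQ)$. The third equals $\tr(YQ')$, where $Q'$ has the block $Q_{ij}$ in position $(j,i)$. Since $Y\succeq0$ and $\|Q'\|_F=\|Q\|_F\le\sqrt y$, the second and third sums are each at most $y^{3/2}$. The last sum is nonnegative. Therefore
\[
\E\tr\bigl(Z(I+X)\bigr)\le\frac y{n_2}\Bigl(1+H+\frac{2\sqrt y}{n_2}\Bigr).
\]
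Apply the Cauchy--Schwarz inequality to the random matrices $Z^{1/2}(I+X)^{1/2}$ and $Z^{1/2}(I+X)^{-1/2}$. It gives $(\E\tr Z)^2\le\E\tr(Z(I+X))\cdot\E\Delta(U)$. So for some choice of the signs,
\begin{equation}\label{eq:drop}
\Delta(U)\ge\frac{y}{2Hn_2+2\sqrt y}.
\end{equation}
We fix such a choice and put $F:=UU^T$.

If $\sqrt y\ge Hn_2$, then \eqref{eq:drop} gives $\Delta(U)\ge\sqrt y/4\ge Hn_2/4$, which is (I).

If $\sqrt y<Hn_2$, then
\[
\Delta(U)\ge\frac y{4Hn_2}\ge2\tau\tr R^2\qquad\text{and}\qquad\tau\|R\|\le\tau\sqrt{py}\le\frac18.
\]
Let $R':=(M+F)^{-1}$. As $0\prec R'\preceq R$, the ordered eigenvalues of $R'$ are at most those of $R$. Hence $\tau\|R'\|\le\frac18$, so that $M+F-\tau I\succ0$, and also $\tr R'^2\le\tr R^2$. Using $t/(1-\tau t)\le t+2\tau t^2$ for $0\le\tau t\le\frac12$, we obtain
\[
\tr(M+F-\tau I)^{-1}\le\tr R'+2\tau\tr R'^2\le\tr R-\Delta(U)+2\tau\tr R^2\le\tr R.
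\]
This is (II).

It remains to count operations. Symmetric Gaussian elimination on $HI-\overline Q$ decides between the two cases, and in Case 1 it produces $\vect a$. In Case 2, four-wise independent signs can be realized on an explicit sample space of size $n_2^{O(1)}$ \cite{ABI}, and we try all of its points.
\end{proof}

\end{document}
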